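\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
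\newcommand{\ER}{\mathcal{ER}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A Short Stability Proof for Hybrid Feedback Navigation in the Plane with Arbitrary Convex Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the safety and stability theorem of Sawant, Berkane, Polushin and Tayebi for their hybrid navigation controller. The robot moves in the plane among $b$ compact convex obstacles that are separated by more than its diameter. The main idea is to order the obstacles by depth, as seen from the target. The switching rule keeps the polar angle of the robot within one turn, and on this range the depth relation has no cycle. The target is almost globally asymptotically stable. When flows have priority over jumps, it is globally asymptotically stable and every solution has at most $4b+1$ jumps. When jumps have priority, we recover the exceptional set of initial conditions given in the original theorem, and an example shows that this description needs the priority convention.
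\end{abstract}

\section{Introduction}
Steering a robot to a target through a field of obstacles is a basic problem of feedback control. Continuous time-invariant feedback cannot solve it from every initial position \cite{koditschek}. A classical alternative, going back to the bug algorithms \cite{lumelsky}, is to switch between moving straight to the target and going around the nearest obstacle. The difficulty is then to prove that the switching stops, since the avoidance of an obstacle may carry the robot away from the target. In \cite{matveev} and \cite{berkane}, convergence is obtained under restrictions on the arrangement of the obstacles.

In \cite{sawant}, the authors removed these restrictions for planar convex obstacles, by making the robot always turn towards a fixed half-line issuing from the target. Their main result \cite[Theorem~1]{sawant} rests on eight lemmas. The boundary of each avoidance region is divided into five parts for a tangent cone analysis, and the region itself into three parts, in order to locate the exit of the robot. The robot is then shown either to converge or to reach the half-line, and successive crossings of the half-line are compared by trapping the trajectory in triangles. We know of no other proof of this theorem. The later works \cite{nonconvex}, \cite{ndim} treat non-convex and higher-dimensional obstacles with different controllers, which store the point where an avoidance begins. In \cite{zhang}, the authors switch among warped potentials to avoid circular obstacles.

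In this paper, we prove the theorem of \cite{sawant}, for the same controller and the same obstacles, by a counting argument. Each time the robot passes from one obstacle to another, the new obstacle lies in front of the old one as seen from the target, and such a sequence cannot close up unless it winds around the target. The contributions are the following:
\begin{enumerate}
\item \textit{A shorter proof:} Two derivative identities replace the tangent cone analysis, and the exit point of an avoidance need not be located in order to count the switches. One shortest-cycle argument replaces the study of the crossings.
\item \textit{A bound on the switching:} With $b$ obstacles, and with priority given either to flows or to jumps, every convergent solution has at most $4b+1$ jumps.
\item \textit{The role of the priorities:} Safety and almost global asymptotic stability are proved for all solutions, with no priority rule. The exceptional set of \cite{sawant} is shown to be exact when jumps have priority, and to be too small in general without a priority rule.
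\end{enumerate}

Several ingredients are borrowed. The monotone rotation during an avoidance, the half-line that the robot cannot cross, and the invariance of the complement of the exceptional set are observations of \cite{sawant}. The acyclicity of the depth relation of disjoint convex sets along parallel rays is due to Guibas and Yao \cite{guibas}; see also \cite{rival}. We use it in polar coordinates, with an extremal argument of a kind that is standard in that subject. Stability was deduced from a bound on the number of jumps in \cite{berkaneECC}, for one spherical obstacle. Everything that we need from these works is proved below.

Section~\ref{sec:prelim} fixes the notation. Sections~\ref{sec:problem} and~\ref{sec:control} recall the problem and the controller. Section~\ref{sec:stability} states the results, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

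\section{Notations and Preliminaries}\label{sec:prelim}
\subsection{Notations}
The segment joining $\p,\q\in\mathbb{R}^2$ is $[\p,\q]$, and a bar over a set denotes its closure. A \textit{ray} is an open half-line issuing from the origin. For $m=\pm1$, let $\nu_m(\p)=m\,[p_2,\,-p_1]\tp$, so that $\nu_1$ is the clockwise quarter turn. One has
\begin{equation}\label{eq:nu}
\nu_m(\p)\tp\nu_m(\q)=\p\tp\q,\qquad \nu_m(\p)\tp\q=-\nu_m(\q)\tp\p .
\end{equation}

\subsection{Projection maps and convex sets}
Let $\cO\subset\mathbb{R}^2$ be non-empty, compact and convex. The distance $d(\cdot,\cO)$ is convex, and the nearest point map $\Pi(\cdot,\cO)$ is Lipschitz. Outside $\cO$, the distance is differentiable, with gradient $(\x-\Pi(\x,\cO))/d(\x,\cO)$. Two disjoint compact convex sets are strictly separated by a line; see, \textit{e.g.}, \cite{schneider}. In particular, if $\zero\notin\cO$, the polar angles of the points of $\cO$ form, modulo $2\pi$, a compact interval of length less than $\pi$.

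\subsection{Hybrid system framework}
Solutions are understood as in \cite{goebel}. A solution may flow while it is in the flow set $\cF$ (this is not required at the end points of a flow interval), and it may jump when it is in the jump set $\cJ$. It is \textit{maximal} if it has no extension, \textit{complete} if it flows for an infinite time or jumps infinitely often, and \textit{Zeno} if it jumps infinitely often in a bounded time. We say that \textit{jumps have priority} if we admit only the solutions that jump whenever they are in $\cJ$. We say that \textit{flows have priority} if we admit only the solutions that never jump from a state where a flow of positive duration is possible.

A set is \textit{forward invariant} if all maximal solutions starting in it are complete and remain in it. A Lyapunov stable compact set is \textit{(almost) globally asymptotically stable} if, from (Lebesgue almost) every initial state, all maximal solutions are complete and converge to it.

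The only result from dynamics that we use, besides existence and uniqueness, is the following \cite[Lemma~4.1]{khalil}. If a forward orbit of a locally Lipschitz vector field stays in a compact subset of the domain, then its limit set is non-empty, compact and invariant in both directions of time.

\section{Problem Formulation}\label{sec:problem}
A disk-shaped robot of radius $r\geq0$ has center $\x\in\mathbb{R}^2$ and dynamics $\dot\x=\bu$. The obstacles $\cO_i$, $i\in\mathbb{I}=\{1,\dots,b\}$, are non-empty, compact and convex, and the target is the origin. The standing hypotheses of \cite{sawant} are as follows.

\begin{assumption}\label{ass}
One has $d(\cO_i,\cO_j)>2r$ for all $i\neq j$, and $d(\zero,\cO_i)>r$ for all $i$.
\end{assumption}

As in \cite{sawant}, fix a safety radius $r_a>r$ and margins $0<\epsilon<\epsilon_s<\epsilon_d$ such that $r_a+\epsilon_d$ is smaller than all the numbers $d(\cO_i,\cO_j)/2$, $i\ne j$, and $d(\zero,\cO_i)$. Set
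\begin{gather*}
\varrho_i(\x)=d(\x,\cO_i)-r_a,\\
\cC_i=\{\varrho_i\leq\epsilon_d\},\qquad \cT_i=\{0\leq\varrho_i\leq\epsilon_d\}.
\end{gather*}
The sets $\cC_i$ are compact, convex and pairwise disjoint, and none of them contains the origin. We call $\cT_i$ a \textit{tube}. The goal is to bring $\x$ to the origin within the free space $\cW_{r_a}=\bigcap_i\{\varrho_i\geq0\}$.\footnote{The controller of \cite{sawant} does not react to an outer boundary, so we take the whole plane as the workspace. Nothing changes for a closed workspace that is star-shaped about the origin and contains the sets $\cC_i$.}

\section{Hybrid Control for Obstacle Avoidance}\label{sec:control}
We recall the controller of \cite[Section~IV]{sawant}. Its mode $m\in\mathbb{M}=\{-1,0,1\}$ is either \textit{move-to-target} ($m=0$) or \textit{obstacle-avoidance} ($m=\pm1$).

\subsection{Geometric construction of the flow and jump sets}
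We drop the index $i$ when the obstacle is clear. For $\x\notin\cO_i$, let $\n(\x)=\nabla\varrho(\x)$ be the unit outward normal, and put
\begin{gather*}
h(\x)=\x\tp\n(\x),\qquad g_m(\x)=\nu_m(\x)\tp\n(\x),\\
\mu(\x)=\min\{\varrho(\w)\mid\w\in[\zero,\x]\}.
\end{gather*}
The function $\lambda\mapsto\varrho(\lambda\x)$ is convex, with derivative $h(\x)$ at $\lambda=1$. Hence
\begin{equation}\label{eq:ray}
h(\x)\leq0\iff\mu(\x)=\varrho(\x),
\end{equation}
and in this case $h\leq0$ on all of $[\zero,\x]$. The gradient inequality for $\varrho$ gives, for all $\w\in\mathbb{R}^2$,
\begin{equation}\label{eq:grad}
h(\x)=0\implies\varrho(\w)\geq\varrho(\x)+\n(\x)\tp\w .
\end{equation}

In this notation, the back, front, enlarged front and side regions and the gates of \cite{sawant} are, for $m=\pm1$,
\begin{align*}
\cR_b^i&=\cT_i\cap\{h\leq0\},\\
\cR_f^i&=\cT_i\cap\{\mu<0\},\\
\ER_f^i&=\cT_i\cap\{\mu<\epsilon\},\\
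\cR_m^i&=\cT_i\cap\{h>0,\ \mu\geq0,\ g_m\geq0\},\\
\cG_m^i&=\cT_i\cap\{\x\mid\n(\x)=\nu_m(\x)/\norm{\x}\}.
\end{align*}
The flow and jump sets attached to $\cO_i$ are
\begin{align*}
\cF_0^i&=(\cW_{r_a}\cap\{\varrho_i\geq\epsilon_s\})\cup\cR_{-1}^i\cup\cR_1^i\cup\cR_b^i,\\
\cJ_0^i&=\overline{\cR_f^i}\cap\{\varrho_i\leq\epsilon_s\},\\
\cF_m^i&=\cR_m^i\cup\overline{\ER_f^i\setminus\cR_b^i},\\
\cJ_m^i&=(\cW_{r_a}\cap\{\varrho_i\geq\epsilon_d\})\cup\cR_b^i\cup(\cR_{-m}^i\setminus\ER_f^i).
\end{align*}
They are combined into $\cF_0=\bigcap_i\cF_0^i$, $\cJ_0=\bigcup_i\cJ_0^i$, $\cF_m=\bigcup_i\cF_m^i$ and $\cJ_m=\bigcap_i\cJ_m^i$.

A free point outside the tubes belongs to $\cF_0$, $\cJ_1$ and $\cJ_{-1}$ only. For $\x\in\cT_i$ and $m=\pm1$, the definitions and \eqref{eq:ray} give the following.
\begin{itemize}
\item[(a)] $\x\in\cF_0$ if and only if $\varrho\geq\epsilon_s$ or $\mu\geq0$.
\item[(b)] If $\x\in\cJ_0$, then $\varrho\leq\epsilon_s$, $\mu\leq0$ and $h\geq0$. If $\varrho\leq\epsilon_s$ and $\mu<0$, then $\x\in\cJ_0$.
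\item[(c)] If $\x\in\overline{\cF_m}$, then $h\geq0$ and ($g_m\geq0$ or $\mu\leq\epsilon$). If $h>0$ and ($g_m\geq0$ or $\mu<\epsilon$), then $\x\in\cF_m$.
\item[(d)] $\x\in\cJ_m$ if and only if $\varrho=\epsilon_d$, or $h\leq0$, or ($g_m\leq0$ and $\mu\geq\epsilon$).
\end{itemize}
In particular, $\cF_0$ and the three jump sets are closed, and $\cF_m\cup\cJ_m=\cW_{r_a}$ for every $m\in\mathbb{M}$.

\subsection{Hybrid control input}
Given a gain $\gamma>0$, the input is $\bu(\x,0)=-\gamma\x$ and, for $m=\pm1$,
\begin{equation}\label{eq:u}
\bu(\x,m)=-\gamma\kappa\,\x+\gamma(1-\kappa)\,\bv,\qquad \bv=\norm{\x}\,\nu_m(\n).
\end{equation}
Here $\n$ and $\varrho$ refer to the nearest obstacle. The weight $\kappa$ equals $0$ for $\varrho\leq\epsilon$, equals $1$ for $\varrho\geq\epsilon_s$, and is affine in $\varrho$ in between. Thus $\norm{\bu}\leq\gamma\norm{\x}$. The field \eqref{eq:u} is locally Lipschitz on the set $\cU$ of points outside the obstacles that have a unique nearest obstacle. This set is open and contains the tubes.

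Let $\theta$ be a counter-clockwise polar angle of $\x$. Taking the inner product of \eqref{eq:u} with $\n$ and with $\nu_m(\x)$, we obtain, for $m=\pm1$,
\begin{equation}\label{eq:rates}
\dot\varrho=-\gamma\kappa h,\qquad m\dot\theta=-\gamma(1-\kappa)\,h/\norm{\x}.
\end{equation}

\subsection{Mode selection map}
Fix any $\bs\in\mathbb{R}^2\setminus\{\zero\}$. The update law is $\mathbf{L}(\x,\pm1)=\{0\}$ and
\begin{equation}\label{eq:rule}
\mathbf{L}(\x,0)=\{m\in\{-1,1\}\mid m\,\x\tp\bs\geq0\}.
\end{equation}

\section{Forward Invariance and Stability Analysis}\label{sec:stability}
The closed-loop system on $\cK=\cW_{r_a}\times\mathbb{M}$ is
\begin{equation}\label{eq:H}
\begin{cases}
\dot\x=\bu(\x,m),\quad\dot m=0,&\x\in\cF_m,\\
\x^+=\x,\quad m^+\in\mathbf{L}(\x,m),&\x\in\cJ_m,
\end{cases}
\end{equation}
and the target set is $\cA=\{\zero\}\times\mathbb{M}$. In \cite{sawant} the state also records the index of the last obstacle avoided. That variable affects neither $\x$ nor $m$, and it is unconstrained in every set that occurs in the theorem, so we omit it.

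For each $i\in\mathbb{I}$ and $m=\pm1$, take the points of $\cG_m^i\cap\{\varrho_i=0\}$ that are farthest from the origin, and let $\cM$ be the set of all these points. Following \cite{sawant}, put
\begin{gather*}
\cM_0=\bigcup_{i\in\mathbb{I}}\big(\cJ_0^i\cap\{\varrho_i=0\}\big),\\
\cZ=\cM\times\mathbb{M},\qquad\cZ_0=\cM_0\times\mathbb{M}.
\end{gather*}
Assumption~\ref{ass} is in force in all the lemmas. The first one says that an obstacle which has just been left can trigger the next switch only at a point of $\cM$.

\begin{lemma}\label{lem:exit}
The set $\cM$ is finite. If $m=\pm1$, $\x\in\cJ_m$ and $\varrho_i(\x)<\epsilon_d$, then $[\zero,\x]\cap\cJ_0^i\subset\cM$. In particular, $\cJ_0\cap\cJ_m\subset\cM$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:exit}.
\end{proof}

The next two lemmas are consequences of \eqref{eq:rates}.

\begin{lemma}[Safety]\label{lem:safe}
The set $\cK$ is forward invariant for \eqref{eq:H}, with either priority rule or with none.
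\end{lemma}
\begin{proof}
See Appendix~\ref{app:safe}.
\end{proof}

\begin{lemma}\label{lem:avoid}
For $m=\pm1$, the field $\bu(\cdot,m)$ has no zero in $\overline{\cF_m}$. A flow in mode $m$ stays in one tube and has finite duration. Along it, $\varrho$ and $m\theta$ are non-increasing, and $\theta$ changes by less than $\pi$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:avoid}.
\end{proof}

A \textit{detour} is a jump from mode $0$ together with the stay in mode $\pm1$ that follows it, possibly of zero duration. The next lemma is the heart of the proof.

\begin{lemma}[Counting]\label{lem:count}
Along any solution of \eqref{eq:H}, at most $2b$ detours start outside $\cM$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:count}.
\end{proof}

We can now state \cite[Theorem~1]{sawant}, with its priority conventions written out and the bound on the jumps added.

\begin{theorem}\label{thm}
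Under Assumption~\ref{ass}, the closed-loop system \eqref{eq:H} has the following properties.
\begin{itemize}
\item[$i)$] The set $\cK$ is forward invariant.
\item[$ii)$] The set $\cA$ is almost globally asymptotically stable.
\item[$iii)$] The set $\cZ_0$ has Lebesgue measure zero. If jumps have priority, every maximal solution starting in $\cK\setminus\cZ_0$ converges to $\cA$, and every maximal solution starting in $\cZ_0$ reaches $\cZ$ and jumps there forever.
\item[$iv)$] If flows have priority, $\cA$ is globally asymptotically stable and no solution is Zeno.
\end{itemize}
Items $i)$ and $ii)$ hold with either priority rule or with none. The convergent solutions in $iii)$ and $iv)$ have at most $4b+1$ jumps.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:thm}.
\end{proof}

\begin{remark}[Priorities]
In \cite{sawant}, the priority of jumps in $iii)$ appears in the discussion after the theorem and in Algorithm~1, rather than in the statement. It cannot be dropped. Take one circular obstacle, and let a ray touch the circle $\{\varrho=0\}$ at $\y$. Then $[\y,2\y]\subset\cF_0$ by (a), and $\y$ belongs to all three jump sets. Without a priority rule, a solution may therefore start at $(2\y,0)\notin\cZ_0$, flow to $\y$, and jump there forever.

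For $iv)$, the proof in \cite{sawant} writes the modified flow set as $\cF\setminus\cJ$, which would favor jumps. We follow the statement of that theorem, and the behavior described in its proof, in which flows are favored.
\end{remark}

\section{Conclusions}\label{sec:conclusion}
We proved the theorem of \cite{sawant} for separated convex obstacles in the plane by counting detours. The rule \eqref{eq:rule} serves only to bound the polar angle of the robot, after which the depth order of the obstacles limits the switching. The argument uses the fact that the directions in which an obstacle is seen form an interval, so it does not extend as it stands to three dimensions.

\appendices

\section{Proof of Lemma~\ref{lem:exit}}\label{app:exit}
Let $\y,\q\in\cG_z^i\cap\{\varrho=0\}$, with $z=\pm1$. By \eqref{eq:grad}, $\nu_z(\y)\tp\q\leq0$ and $\nu_z(\q)\tp\y\leq0$. By \eqref{eq:nu}, both numbers vanish. Since $\zero\notin\cC_i$, the points $\y$ and $\q$ lie on one ray. Each gate thus contributes at most one point to $\cM$.

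Now let $\y\in[\zero,\x]\cap\cJ_0^i$. By (b), $\mu(\x)\leq\mu(\y)\leq0$, so (d) leaves only the case $h(\x)\leq0$. Then $h(\y)\leq0$, and (b) and \eqref{eq:ray} give $h(\y)=0$ and $\varrho(\y)=\mu(\y)=0$. So $\y$ lies in a gate, and it remains to exclude a point $\q=\lambda\y$ with $\lambda>1$ and $\varrho(\q)=0$.

Suppose that $\q$ exists, and fix $\p\in\cO_i$. Take $\w\in\cR_f^i$ close to $\y$, so that $\varrho<0$ somewhere on $[\zero,\w]$. By \eqref{eq:grad}, $\n(\y)\tp\p<0$ and $\n(\y)\tp\w<0$, whereas $\n(\y)\tp\q=0$. Hence $\w=\alpha\q+\beta\p$ with $\beta>0$. As $(\alpha,\beta)$ is close to $(1/\lambda,0)$, we have $\alpha>0$ and $\alpha+\beta<1$. By convexity, $\varrho<0$ at $\w/(\alpha+\beta)$. Thus $\w$ lies between two points where $\varrho<0$, which contradicts $\varrho(\w)\geq0$.

\section{Proof of Lemma~\ref{lem:safe}}\label{app:safe}
Solutions cannot leave the closed set $\cK$, which contains the flow set and is preserved by jumps. Since $\norm{\bu}\leq\gamma\norm{\x}$, a solution that is not complete has a final or limiting state $(\x,m)\in\cK$. If $\x\in\cJ_m$, a jump is possible. It suffices to show that a flow is possible otherwise, since the solution can then be continued under either priority rule.

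Let $\x\notin\cJ_m$. The integral curve of $\bu(\cdot,m)$ from $\x$ avoids the closed set $\cJ_m$ for a short time. It also stays in $\cW_{r_a}$ for a short time, which needs checking only if $\varrho_i(\x)=0$ for some $i$. In that case, if $m=0$, then $\mu(\x)\geq0$ by (b). If $m=\pm1$, then $\kappa=0$ near $\x$, so $\dot\varrho=0$ by \eqref{eq:rates}. The curve therefore runs in $\cW_{r_a}\setminus\cJ_m\subset\cF_m$.

\section{Proof of Lemma~\ref{lem:avoid}}\label{app:avoid}
Since $\norm{\bv}=\norm{\x}$, a zero of \eqref{eq:u} in a tube requires $\kappa=1/2$ and $\bv=\x$. Then $h=0$, $g_m=-\norm{\x}<0$ and $\mu=\varrho>\epsilon$, so $\x\notin\overline{\cF_m}$ by (c).

A flow in mode $m$ stays in one tube because the tubes are compact and disjoint. As $\zero\notin\cC_i$, the angle $\theta$ changes by less than $\pi$. The monotonicity follows from \eqref{eq:rates}, since $h\geq0$ by (c).

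If the flow lasted forever, $\theta$ would converge. The limit set would then be a non-empty compact invariant subset of $\overline{\cF_m}$ contained in a ray. At its point farthest from the origin, the velocity could have neither an angular nor a radial component, so the field would vanish there, a contradiction.

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}
Follow the solution from the start of its first detour. Then $\x$ never vanishes. Let $\theta$ be a continuous polar angle of $\x$, measured counter-clockwise from $\nu_1(\bs)$, so that $\x\tp\bs=\norm{\x}\norm{\bs}\sin\theta$. It is constant in mode $0$.

\textit{1) The angle is bounded.}
By \eqref{eq:rule}, a detour in mode $m$ starts with $\sin(m\theta)\geq0$. By Lemma~\ref{lem:avoid}, it lowers $m\theta$ by less than $\pi$. So a detour that starts with $|\theta|<\pi$ starts with $m\theta\in[0,\pi)$ and keeps $|\theta|<\pi$. Choose the branch of $\theta$ so that $m\theta\in[0,\pi]$ at the start of the first detour that changes $\theta$; this detour ends with $|\theta|<\pi$. If there is no such detour, $\theta$ is a constant, which we take in $[-\pi,\pi]$. In both cases $|\theta|\leq\pi$ at all times.

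\textit{2) The depth relation has no cycle.}
The polar angles of $\cC_i$ form a compact interval of length less than $\pi$, together with its translates by multiples of $2\pi$. A \textit{label} is a pair $(i,\Theta)$, where $\Theta$ is one of these intervals and meets $[-\pi,\pi]$. There are at most $2b$ labels.

For $i\neq j$, all the rays that meet both $\cC_i$ and $\cC_j$ meet them in the same order. Indeed, such a ray crosses a fixed strictly separating line exactly once, so it first meets the set that lies on the side of the origin. Write $(i,\Theta)\to(j,\Theta')$ if $i\neq j$, $\Theta\cap\Theta'\neq\emptyset$, and $\cC_j$ is met first.

Suppose that these arrows form a cycle, and take a shortest one. On it, let $B$ be a label whose interval has the smallest upper end point $\varphi$, and let $A\to B\to A'$ be the adjacent arrows. The intervals of $A$ and $A'$ meet that of $B$ and do not end before $\varphi$, so both contain $\varphi$. The ray of angle $\varphi$ therefore meets the sets of $A'$, $B$ and $A$, in this order. By convexity the first and the third are different sets, so $A\to A'$. Deleting $B$ gives a shorter cycle, a contradiction.

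\textit{3) The detours follow the arrows.}
Give each detour the label $(i,\Theta)$ for which $\x\in\cT_i$ and $\theta\in\Theta$ throughout it. Suppose that one detour ends at $\x$ and that the next starts at $\y$. Then $\y\in[\zero,\x]$, with the same value of $\theta$. If the two obstacles differ, the label moves along an arrow. If they coincide, the label is unchanged, and $\y\in\cM$ by Lemma~\ref{lem:exit}, because $\varrho(\x)\leq\epsilon_s$ by (b) and Lemma~\ref{lem:avoid}. By step~2, the label moves at most $2b-1$ times. Including the first detour, at most $2b$ detours start outside $\cM$.

\section{Proof of Theorem~\ref{thm}}\label{app:thm}
Item $i)$ is Lemma~\ref{lem:safe}. In a ball about the origin that misses the sets $\cC_i$, a solution jumps at most once and then obeys $\dot\x=-\gamma\x$. Hence $\cA$ is stable. The other claims follow from one observation.

\smallskip
$(\ast)$ \textit{A maximal solution with no detour starting in $\cM$ has at most $4b+1$ jumps and converges to $\cA$.}
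\smallskip

Indeed, the mode alternates between $0$ and $\pm1$, so Lemma~\ref{lem:count} gives the bound. The last flow is infinite by Lemma~\ref{lem:safe}, so it is in mode $0$ by Lemma~\ref{lem:avoid}, and $\x\to\zero$.

\textit{Item $iv)$.}
At $\y\in\cM$ one has $\mu=\varrho=0$ by \eqref{eq:ray}. By (a), a flow in mode $0$ is possible from $\y$. So no detour starts in $\cM$ when flows have priority, and $(\ast)$ applies.

\textit{Item $iii)$.}
The closed set $\cM_0$ lies in the boundaries of finitely many convex sets, so $\cZ_0$ has measure zero. Let jumps have priority, so that a flow avoids the jump set before its last instant. We claim that a flow of positive duration that meets $\cM_0$ is contained in $\cM_0$.

In mode $\pm1$, \eqref{eq:rates} shows that $\varrho$ is constant while $\varrho<\epsilon$, so such a flow has $\varrho\equiv0$. Before its last instant, $h>0$ by (d), hence $\mu<0$ by \eqref{eq:ray}, and $\x\in\cM_0$ by (b). The claim follows because $\cM_0$ is closed.

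In mode $0$, the flow could meet $\cM_0\subset\cJ_0$ only at its last point $\y$, say in $\cT_i$. For $\w\in\cR_f^i$ and $\lambda>1$, one has $\mu(\lambda\w)<0$, and $\varrho(\lambda\w)\geq0$ since $h(\w)>0$. Thus $\lambda\w\in\cJ_0$ by (b) whenever $\varrho(\lambda\w)\leq\epsilon_s$. Letting $\w\to\y$ gives $\lambda\y\in\cJ_0$ for all $\lambda>1$ close to $1$. The flow would have stopped before reaching $\y$, so this case does not occur.

Hence solutions neither enter nor leave $\cZ_0$. Detours start in $\cJ_0$, and $\cM\cap\cJ_0\subset\cM_0$, so $(\ast)$ applies to the solutions outside $\cZ_0$. A maximal solution in $\cZ_0$ cannot flow in mode $0$. By Lemmas~\ref{lem:safe} and~\ref{lem:avoid}, it reaches a point of $\cJ_0\cap\cJ_m$ with $m=\pm1$. This point is in $\cM$ by Lemma~\ref{lem:exit}, hence in all three jump sets by (d), and the solution jumps there forever.

\textit{Item $ii)$.}
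Under either priority rule, this follows from $iii)$ or $iv)$. With no priority rule, it follows from $(\ast)$ and the next lemma, which is needed for nothing else.

\begin{lemma}\label{lem:null}
The initial states from which some solution of \eqref{eq:H} reaches $\cZ$ form a set of Lebesgue measure zero.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:null}.
\end{proof}

\section{Proof of Lemma~\ref{lem:null}}\label{app:null}
A \textit{track} is a ray or a maximal orbit of $\bu(\cdot,\pm1)$ in $\cU$. Tracks have measure zero. Consider a solution that starts outside $\cZ$, stopped at its first visit to $\cZ$. Its path consists of finitely many flows of positive duration, each on a track, and the last track is one of the finitely many that meet $\cM$. It suffices to show that each track can be preceded by only countably many others, for then the initial position lies in a fixed countable union of tracks.

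Let two consecutive flows meet at $\y\in\cT_i\setminus\cM$. By Lemma~\ref{lem:exit}, exactly one jump occurs at $\y$.

\textit{1) From mode $0$ to mode $m=\pm1$.}
By (a) and (b), either $\mu(\y)=0$ or $\varrho(\y)=\epsilon_s$. In the first case, since $h(\y)\geq0$, the incoming ray is one of the two tangent to $\{\varrho_i\leq0\}$. In the second case, $h(\y)>0$ by (b) and \eqref{eq:ray}, so the outgoing orbit crosses the level $\varrho=\epsilon_s$ at $\y$ with $\dot\varrho<0$. An orbit does this only at isolated times, which leaves countably many incoming rays.

\textit{2) From mode $m=\pm1$ to mode $0$.}
We claim that $h(\y)=0$ or $\varrho(\y)\geq\epsilon_s$. By convexity, these conditions define at most three segments of the outgoing ray in each tube. On each segment, $\bu(\w,m)=c\,\w$ for a constant $c$. On the segment containing $\y$, one has $c\neq0$ by Lemma~\ref{lem:avoid}, so this segment lies on a single orbit. This leaves finitely many incoming orbits.

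To prove the claim, suppose that $h(\y)>0$ and $\varrho(\y)<\epsilon_s$. By (d), $g_m(\y)\leq0$ and $\mu(\y)\geq\epsilon$. Since $\mu(\y)<\varrho(\y)<\varrho(\zero)$, the minimum $\mu(\y)$ is attained at an interior point $\q$ of $[\zero,\y]$. There $h(\q)=0$, so $\n(\q)=\pm\nu_m(\y)/\norm{\y}$, and \eqref{eq:grad} gives
\begin{equation}\label{eq:support}
\varrho(\w)\geq\epsilon+\n(\q)\tp\w\quad\text{for all }\w .
\end{equation}
Taking $\w=\Pi(\y,\cO_i)=\y-d(\y,\cO_i)\,\n(\y)$ yields $\n(\q)\tp\n(\y)>0$. Hence $g_m(\y)<0$ and $\n(\q)=-\nu_m(\y)/\norm{\y}$. By \eqref{eq:u},
\[
\n(\q)\tp\bu(\y,m)=-\gamma(1-\kappa)\,h(\y)<0 .
\]
Just before reaching $\y$, the robot therefore had $g_m(\x)<0$ and $\n(\q)\tp\x>0$. By \eqref{eq:support} and $\varrho(\zero)>\epsilon$, the latter implies $\mu(\x)>\epsilon$. This contradicts (c) and proves the claim.

\end{document}
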